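# Continuous Stability Filters: Bounded Convergence and the Lusternik–Schnirelmann Category

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter can be required to enforce uniform asymptotic stability or the weaker property of bounded convergence. Around obstacles and on rotation groups, the first is incompatible with continuity. We show that the second is not. We consider undisturbed nonlinear discrete-time systems with a continuous braking law that reaches a compact connected set $M$ of rest states, a neighborhood retract, and with continuous maneuvers between nearby rest states. We construct a continuous filter with memory that guarantees safety, convergence, and a performance bound from *every* state of the safe set and for all desired inputs. The price is that some trajectories may settle at the target and later leave it again. If no obstacle can be crossed in one step, the smallest possible worst-case number of such relapses is exactly the Lusternik–Schnirelmann category of $M$. If, moreover, the data are Lipschitz and $\pi_d(M)$ is the first nontrivial homotopy group, then a performance bound is compatible with a sensitivity of nondecreasing order $L(k)$ if and only if $\sum_k L(k)^{-d}<\infty$. For fully actuated kinematics on any closed connected manifold, we also obtain global, non-uniform asymptotic stability by smooth time-varying feedback.

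## I. INTRODUCTION

Safety filters allow learning-based controllers and humans to operate constrained systems. Milios, Wabersich, Berkel, and Schwenkel [1] added two levels of stability to predictive safety filters. *Uniform asymptotic stability* requires a trajectory to stay near the target whenever it has come close to it. *Bounded convergence* requires this only if the trajectory starts close to the target. Both require convergence.

It is also desirable that a filter be continuous, so that tiny changes in a measurement or a driver's command do not change the applied input abruptly. Any imitation of the filter by a network with continuous activations is continuous in any case. However, a vehicle in front of an obstacle must pass either left or right, and a continuous decision between the two leaves some states undecided. Designers therefore usually accept either deadlock states or discontinuous switching.

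We show that the two levels of [1] fall on different sides of this obstruction, and we determine how close to the stronger level a continuous filter can come.

*Related work:* Predictive safety filters [2] are given stability guarantees in [1], [3] through a constraint on a predicted cost. Related performance budgets appear in [4], and [5] schedules the required decrease to permit detours. These schemes rely on generally nonconvex programs, whose solutions need not be continuous.

Obstructions to continuous global stabilization are classical [6], [7], and they extend to uniform stabilization by time-varying feedback [8]. See [9] for a survey, [10] for safety, and [11] for dynamic feedback. In barrier-function filters they appear as undesired equilibria [12]. The standard remedies are almost global convergence [7] and hybrid switching [13]. Topological invariants have been used to measure the discontinuities of planners and stabilizers [14], [15]. Here there are no discontinuities, and the invariant counts events along a single trajectory. That asymptotic stability need not be uniform in the initial state goes back to Massera [16]. That continuous devices cannot make discrete decisions in bounded time is discussed by Lamport [17].

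*Contribution:* We treat undisturbed systems that can brake and maneuver continuously (Assumptions 1 and 2).

- We construct a *continuous filter with bounded convergence on the whole safe set*. It passes every trajectory that the underlying continuous safety filter accepts and that respects a cost budget (Sections III and IV-A).
- We introduce a hierarchy of levels between those of [1]. If obstacles cannot be crossed in one step (Assumption 3), the *best level attainable by a continuous filter* equals the Lusternik–Schnirelmann category of the rest states (Section IV-B).
- If, in addition, the data are Lipschitz and the rest set is not contractible, we find the *exact sensitivity threshold* for a performance bound (Section IV-C).

For fully actuated kinematics we remove the memory (Section V). For attitude kinematics, we show that three full turns are necessary and sufficient in the worst case (Section VI).

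*Notation:* We write $a^+=\max\{a,0\}$, and $\mathrm{sat}(v,r)$ for the projection of $v$ onto the centered ball of radius $r\ge0$. The Lusternik–Schnirelmann category $\mathrm{cat}(M)$ is the least $c$ such that $M$ is covered by $c+1$ relatively open sets, each contractible to a point within $M$ [18]. Thus $\mathrm{cat}(M)=0$ means that $M$ is contractible. We use that a bounded function on $\mathbb R_{\ge0}$ that is zero and continuous at $0$ has a $\mathcal K_\infty$ upper bound.

## II. PRELIMINARIES AND PROBLEM STATEMENT

Consider the system

$$x(k+1)=f(x(k),u(k)),\qquad (x(k),u(k))\in\mathbb X\times\mathbb U, \tag{1}$$

where $\mathbb X\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$ are compact and contain the origin, $f$ is continuous, and $f(0,0)=0$. The stage cost $\ell$ is continuous, with $\ell(0,0)=0$ and $\ell(x,u)\ge\alpha_\ell(\|(x,u)\|)$ for some $\alpha_\ell\in\mathcal K_\infty$.

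A *filter* on $\mathcal X\subseteq\mathbb X$ is a sequence of maps

$$u(k)=\mu_k\big(x(0),u_{\rm des}(0),\dots,u_{\rm des}(k)\big).$$

Since (1) is deterministic, this covers arbitrary feedback, memory, and time dependence. The filter is *continuous* if every $\mu_k$ is. Its *closed-loop trajectories* are those obtained from all $x(0)\in\mathcal X$ and all desired inputs in $\mathbb R^m$. It is *safe* if they all satisfy the constraints. The following levels are those of [1], stated for closed-loop trajectories.

**Definition 1.** Consider a safe filter whose closed-loop trajectories all converge to $0$. It is *bounded and converging* if for each $\varepsilon>0$ there is $\delta>0$ such that $\|x(0)\|<\delta$ implies $\|x(k)\|<\varepsilon$ for all $k\geq 0$. It is *uniformly asymptotically stable* if the same holds, with a single $\delta$, for every starting time $k_0$ in place of $0$.

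Bounded convergence follows from a *performance bound*

$$\sum_{k=0}^\infty\ell(x(k),u(k))\le\alpha(\|x(0)\|),\qquad\alpha\in\mathcal K_\infty. \tag{2}$$

We measure the distance between the two levels as follows.

**Definition 2.** Let $0<\delta<\varepsilon$ and $T\in\mathbb I_{\ge0}$. A trajectory *settles* at time $k$ if $\|x(i)\|<\delta$ for $k\le i\le k+T$. It has at least $j$ *relapses* if there are times $k_1<l_1<\dots<k_j<l_j$ such that it settles at each $k_i$ and $\|x(l_i)\|>\varepsilon$. A bounded and converging filter has *relapse order at most $c$* if, for each $\varepsilon$, there are $\delta$ and $T$ for which no closed-loop trajectory has more than $c$ relapses.

Uniform asymptotic stability implies relapse order zero. We ask whether continuous filters can be bounded and converging, and with which relapse order. We work with a terminal set of rest states and a backup law that reaches it within a horizon $N\geq1$.

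**Assumption 1.** The sets $M\subseteq\mathcal X\subseteq\mathbb X$ are compact, $M$ is connected, and $0\in M$. There is a continuous retraction $R:\mathcal N\to M$ from an open set $\mathcal N\subseteq\mathbb R^n$ containing $M$. There is a continuous $\kappa:\mathcal X\to\mathbb U$ with $\kappa(0)=0$ such that $f_\kappa(x):=f(x,\kappa(x))$ maps $\mathcal X$ into itself, fixes each point of $M$, and satisfies $f_\kappa^N(\mathcal X)\subseteq M$.

**Assumption 2.** There are $\eta>0$ and a continuous map $\sigma$ with the following property. For $q,q'\in M$ with $\|q-q'\|\le\eta$, the sequence $\sigma(q,q')\in\mathbb U^N$ steers (1) from $q$ to $q'$ within $\mathbb X$. Moreover, $\sigma(q,q)=(\kappa(q),\dots,\kappa(q))$.

The retraction exists, for example, if $M$ is a smooth manifold with boundary or a polyhedron. A *continuous safety filter* is a continuous map $\psi:\mathcal X\times\mathbb R^m\to\mathbb U$ with $f(x,\psi(x,v))\in\mathcal X$ and $\psi(x,\kappa(x))=\kappa(x)$. It *accepts* $v$ at $x$ if $\psi(x,v)=v$. Section IV-A gives a design of $\psi$, and Section VI verifies the assumptions in examples.

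## III. CONTINUOUS STABILITY FILTERS

The proposed filter follows the desired input while a cost budget lasts. It then brakes to a rest state $q$ and travels home along a path that depends continuously on $q$.

**Definition 3.** A *homing plan of order $c$* is a continuous map $\gamma:M\times[0,\infty)\to M$ such that, for some $D>0$:

- (P1) $\gamma(q,0)=q$, and $\|\gamma(q,t)-\gamma(q,t')\|\le\eta$ whenever $|t-t'|\le1$.
- (P2) $\gamma(0,\cdot)=0$, and $\sup_t\|\gamma(q,t)\|\to0$ as $q\to0$.
- (P3) For each $q$, the path $\gamma(q,\cdot)$ vanishes outside at most $c+1$ closed *travel intervals* of length $D$, one of which is $[0,D]$.

The travel intervals depend on $q$ and may occur arbitrarily late. This freedom is what removes the obstruction.

Choose a budget $\beta\in\mathcal K_\infty$ and a set of times $\mathcal I=\{0\}$ or $\mathcal I=\mathbb I_{\ge0}$. These two choices correspond to the two levels in Definition 1. The *stability bound* starts at $b(0)=\beta(\|x(0)\|)$ and evolves by

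$$b(k+1)=\begin{cases}\min\{b(k)-\ell(x(k),u(k)),\ \beta(\|x(k+1)\|)\},&k+1\in\mathcal I,\\ b(k)-\ell(x(k),u(k)),&\text{otherwise.}\end{cases} \tag{3}$$

It is nonincreasing and, unlike the bound in [1], may become negative. Since $\ell$ is positive definite, there is $\rho\in\mathcal K_\infty$ with $\|v-\kappa(x)\|\le\rho(\ell(x,v))$ on $\mathcal X\times\mathbb U$. The filtering law is

$$u=\psi\Big(x,\ \kappa(x)+\mathrm{sat}\big(u_{\rm des}-\kappa(x),\rho(b^+)\big)\Big). \tag{4}$$

It reduces to $u=\kappa(x)$ when $b\le0$. Starting the plan at full speed when $b$ changes sign would be discontinuous. Instead, the overdraft $-b$ drives a clock. *Block $j$* consists of the steps $jN,\dots,(j+1)N-1$.

**Algorithm 1** (continuous stability filter). Set $\tau_0=\tau_1=0$, and update $b$ by (3) after every step. For $j=0,1,\dots$:

1. If $j\ge1$, set $\tau_{j+1}=\tau_j+\min\{1,(-b((j-1)N))^+\}$.
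2. *Filtering:* If $\tau_{j+1}=0$, apply (4) throughout block $j$.
3. *Homing:* If $\tau_{j+1}>0$, apply $\sigma(\gamma(q,\tau_j),\gamma(q,\tau_{j+1}))$. Here $q=x(k_{\rm h})$, and $k_{\rm h}$ is the start of the first homing block.

We set $k_{\rm h}=\infty$ if homing never starts. If $k_{\rm h}<\infty$, then $b(k_{\rm h}-N)<0$. The preceding block therefore applies $\kappa$, so $q\in M$. By (P1) and Assumption 2, the algorithm is well defined and safe.

## IV. THEORETICAL RESULTS AND DESIGN

We first analyze Algorithm 1 and design its ingredients. We then show that its relapse order is optimal, and finally turn to sensitivity.

### A. Bounded convergence

**Theorem 1.** Let Assumptions 1 and 2 hold, let $\psi$ be a continuous safety filter, and let $\gamma$ be a homing plan of order $c$. Then Algorithm 1 is a continuous safe filter on $\mathcal X$ with the following properties.

(a) It satisfies a performance bound (2), so it is bounded and converging.

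(b) If $\mathcal I=\mathbb I_{\ge0}$, its relapse order is at most $c$.

(c) Let $(\bar x,\bar u)$ be a trajectory of (1) in $\mathcal X$ whose inputs are all accepted by $\psi$, with

$$\sum_{i\ge k}\ell(\bar x(i),\bar u(i))\le\beta(\|\bar x(k)\|)\quad\text{for all }k\in\mathcal I. \tag{5}$$

If $x(0)=\bar x(0)$ and $u_{\rm des}=\bar u$, the filter never intervenes.

For suitable $\beta$, condition (5) is the performance guarantee of the corresponding mechanism in [1].

*Proof. Continuity:* Let $\tilde b$ be the bound obtained by applying (4) forever. Each $\tilde b(k)$ is continuous in the data $(x(0),u_{\rm des})$. For $j\ge2$, consider the closed set of data

$$A_j=\{\tilde b((j-2)N)\ge0\ge\tilde b((j-1)N)\}.$$

On $A_j$, blocks $0,\dots,j-1$ are filtering blocks, and the last of them applies $\kappa$. Hence $\tau_j=0$ and $q=x(jN)\in M$. Any further filtering block applies $\kappa(q)$, which agrees with the homing formula $\sigma(\gamma(q,0),\gamma(q,0))$. Thus, on $A_j$, the homing formula describes all blocks from $j$ on, and every input is a composition of continuous maps.

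For any $J\ge2$, the sets $A_2,\dots,A_J$ and $\{\tilde b((J-1)N)\ge0\}$ form a finite closed cover of the data. On the last set, (4) is used through block $J$. The pasting lemma gives continuity through block $J$.

*Small states stay small:* We claim that for each $\varepsilon>0$ there is $\delta\in(0,\varepsilon)$ such that

$$k_0\in\mathcal I,\ \ k_0\le k_{\rm h},\ \ \|x(k_0)\|<\delta\quad\Longrightarrow\quad\|(x(k),u(k))\|<\varepsilon\ \text{ for all }k\ge k_0. \tag{6}$$

Call a quantity *small* if it tends to zero with $\delta$, uniformly over trajectories. For $k\ge k_0$ we have $b(k)\le\beta(\delta)$. As long as $b(k+1)\ge0$, (3) gives $\ell(x(k),u(k))\le\beta(\delta)$, so $x(k)$, $u(k)$, and $x(k+1)$ are small.

Suppose there is a first $k'\ge k_0$ with $b(k'+1)<0$. Then $x(k')$ is small and $k'\le k_{\rm h}\le k'+2N$. The at most $2N$ remaining filtering steps use a small saturation radius. Since $f$, $\kappa$, and $\psi$ are continuous and vanish at the origin, their states and inputs are small, and so is $q$. By (P2) and $\sigma(0,0)=0$, all homing states and inputs are small. This proves (6).

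*Duration of travel:* Call a homing block *idle* if $[\tau_j,\tau_{j+1}]$ meets no travel interval. States and inputs vanish in an idle block.

Suppose that $b(k)\le-s$ with $s\in(0,1]$. Every block with $(j-1)N\ge k$ is then a homing block that advances the clock by at least $s$, and these blocks cover all times from $k+2N$ on. A travel interval meets at most $D/s+2$ of their clock intervals. With $C=2N+(c+1)(D+2)N$, we obtain

$$\text{at most }C/s\text{ steps from time }k\text{ on lie outside idle blocks.} \tag{7}$$

*Part (a):* Let $e=\sup_k\ell(x(k),u(k))$. We may assume $e>0$, and we set $s=\min\{1,\sqrt e\}$. By (3), the cost accumulated before $b$ first falls to $-s$ or below is at most $b(0)+s+e$. The same bound holds for the total cost if this never happens. By (7), the remaining cost is at most $Ce/s$. The number $e$ is bounded by compactness. By (6) with $k_0=0$, it tends to zero uniformly as $x(0)\to0$. Hence $b(0)+s+e+Ce/s$ has a bound of the form (2).

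*Part (b):* Given $\varepsilon$, take $\delta$ from (6), $s=\min\{1,\alpha_\ell(\delta)\}$, and $T\ge C/s$. Consider a trajectory with relapses at times $k_1<l_1<\cdots$. By (6), $k_1>k_{\rm h}$ and $\|q\|\ge\delta$. Thus $b(k_{\rm h}+1)\le-s$, and by (7) each window $[k_i,k_i+T]$ meets an idle block.

The clock interval of this block lies in a *gap*, that is, a component of the complement of the travel intervals in $[0,\infty)$. The state stays at zero until the clock leaves this gap, and $l_i>k_i+T$. Different relapses therefore use different bounded gaps. By (P3), there are at most $c$ of these.

*Part (c):* We argue by induction that $x(k)=\bar x(k)$ and $b(k)\ge\sum_{i\ge k}\ell(\bar x(i),\bar u(i))$. This holds at $k=0$ by (5). If it holds up to $k$, the clock has not started and the saturation in (4) is inactive, so $u(k)=\bar u(k)$. Then (3) and (5) give the claim at $k+1$. ∎

**Design of $\gamma$:** The plan makes several attempts to reach the origin. Each attempt follows a local contraction, waits, and is then undone. The waiting time tends continuously to infinity as $q$ approaches the region assigned to that attempt.

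**Proposition 1.** Under Assumption 1, for every $\eta>0$ there is a homing plan of order $c=\mathrm{cat}(M)<\infty$.

*Proof.* Applying $R$ to straight lines contracts small subsets of $M$ within $M$. Hence $c<\infty$, and $M$ is path connected. Take an open cover $O_0,\dots,O_c$ with continuous maps $a_i:O_i\times[0,1]\to M$ satisfying $a_i(q,0)=q$ and $a_i(q,1)=0$.

We may assume that $0\in O_0$ and $a_0(0,\cdot)=0$. If $c=0$, then $M$ is a contractible neighborhood retract and hence a retract of $\mathbb R^n$ [19], so we can retract straight lines to $0$. If $c\ge1$, number the sets so that $0\in O_c$. Take an open ball $B$ about $0$ with $\bar B\subset\mathcal N$ and $\bar B\cap M\subset O_c$. Replace $O_0$ by the disjoint union of $O_0\setminus\bar B$ and $B\cap M$, and contract the latter by $R((1-s)q)$.

Let $g_i(q)=\min\{3,\mathrm{dist}(q,M\setminus O_i)/\nu\}$, where $\mathrm{dist}(q,\emptyset)=\infty$. For small $\nu>0$, compactness gives $\max_i g_i=3$ on $M$, and $g_0=3$ near $0$. Define the extent and the waiting time of attempt $i$ by

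$$\lambda_i=\min\{1,(g_i-1)^+\},\qquad W_i=\frac{(g_i-2)^+}{3-g_i}\in[0,\infty].$$

Set $\tilde a_i(q,s)=a_i(q,\lambda_i(q)s)$ on $O_i$, and $\tilde a_i(q,s)=q$ elsewhere. Since $\lambda_i$ vanishes near $M\setminus O_i$, this map is continuous on the compact set $M\times[0,1]$. Choose $E\ge1$ such that changing $s$ by at most $1/E$ changes each $\tilde a_i$ by at most $\eta/2$.

Let $t_0=0$ and $t_{i+1}=t_i+2E+W_i$. These are continuous maps $M\to[0,\infty]$, and $t_{c+1}=\infty$. For $t_i(q)\le t\le t_{i+1}(q)$, define

$$\gamma(q,t)=\tilde a_i\Big(q,\ \min\Big\{1,\frac{t-t_i(q)}E,\frac{t_{i+1}(q)-t}E\Big\}\Big).$$

These formulas are continuous on finitely many closed sets covering $M\times[0,\infty)$, and they equal $q$ on overlaps. Hence $\gamma$ is continuous.

A time interval of length one contains at most one $t_i$, which gives (P1). Near $q=0$ we have $W_0=\infty$, so only attempt $0$ is used, which gives (P2). Finally, let $t$ lie outside $[0,2E]$ and outside $[t_i-E,t_i+E]$ for all finite $t_i$ with $1\le i\le c$. Then $t_i+E<t<t_{i+1}-E$ for some $i$. Thus $W_i>0$, $\lambda_i=1$, and $\gamma(q,t)=a_i(q,1)=0$. This is (P3) with $D=2E$. ∎

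**Remark 1.** Bounded gaps occur only if $2<g_i(q)<3$ for some $i$. For any finite Borel measure on $M$, the measure of this set tends to zero as $\nu\to0$. The relapses in Theorem 1(b) can thus be confined to a set of rest states of arbitrarily small measure.

**Design of $\psi$:** A continuous predictive safety filter can be obtained by blending with the backup law, in the spirit of [20]. Let $\mathbb U$ be convex and let $\mathcal X=\{x: H(x)\ge0\}$ with $H$ continuous. For example, $H$ may be the smallest constraint margin along the predicted braking trajectory. Project $v$ onto $\mathbb U$ to obtain $\bar v$, and put $v_\theta=\kappa(x)+\theta(\bar v-\kappa(x))$. For a fixed margin $\epsilon>0$, let $\psi(x,v)=v_\theta$, where $\theta\in[0,1]$ is maximal subject to

$$\min_{0\le\theta'\le\theta}H(f(x,v_{\theta'}))-\epsilon\theta\ge0.$$

This holds at $\theta=0$, and the left-hand side decreases at rate at least $\epsilon$. A uniform perturbation of size $\Delta$ therefore changes $\theta$ by at most $\Delta/\epsilon$. Hence $\psi$ is continuous, and it is Lipschitz if $f$, $\kappa$, and $H$ are.

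### B. The best attainable level

A discrete-time system could avoid the obstruction by jumping over obstacles. For the lower bounds, we exclude this.

**Assumption 3.** The set $\mathcal N$ contains the segment from $x$ to $f(x,u)$ whenever $x,f(x,u)\in\mathbb X$ and $u\in\mathbb U$.

Fix $\varepsilon_0>0$ such that $\mathcal N$ contains the ball $\{\|x\|<2\varepsilon_0\}$.

**Theorem 2.** Let Assumptions 1–3 hold. A continuous filter on $\mathcal X$ with relapse order at most $c$ exists if and only if

$$c\ge\mathrm{cat}(M).$$

More strongly, consider any continuous safe filter whose trajectories converge to $0$. For every desired input sequence, all $0<\delta<\varepsilon\le\varepsilon_0$, and all $T$, some $x(0)\in M$ produces at least $\mathrm{cat}(M)$ relapses.

*Proof.* Existence follows from Theorem 1 and Proposition 1. For the lower bound, fix the desired inputs. Let $\xi(q,t)$ be the piecewise linear interpolation of the trajectory from $q\in M$. This is a continuous map into $\mathcal N$. Suppose that $O\subseteq M$ and that $\theta:O\to[0,\infty)$ is continuous with $\|\xi(q,\theta(q))\|<2\varepsilon_0$. Then $O$ is contracted within $M$ by

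$$R\big(\xi(q,s\theta(q))\big),\quad\text{followed by}\quad R\big((1-s)\xi(q,\theta(q))\big),\qquad s\in[0,1]. \tag{8}$$

Assume that no $q\in M$ produces more than $c$ relapses. Let $S_j$ be the set of those that produce exactly $j$. For $p\in S_j$, choose times witnessing the $j$ relapses and, using convergence, a later time $\theta_p$ at which the trajectory settles. These conditions are finitely many strict inequalities, so they persist on an open neighborhood $U_p$ of $p$ in $M$. If $q\in U_p\cap S_j$, then

$$\|\xi(q,t)\|\le\varepsilon\quad\text{for all }t\ge\theta_p,$$

since otherwise $q$ would produce $j+1$ relapses.

Take a locally finite partition of unity $\{\chi_p\}$ on $U=\bigcup_{p\in S_j}U_p$, subordinate to the $U_p$, and set $\theta=\sum_p\chi_p\theta_p$. For $q\in S_j$, we have $\theta(q)\ge\theta_p$ for some $p$ with $q\in U_p$. Hence $S_j$ lies in the open set

$$O_j=\{q\in U:\|\xi(q,\theta(q))\|<2\varepsilon_0\},$$

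which is contractible within $M$ by (8). The sets $O_0,\dots,O_c$ cover $M$, so $\mathrm{cat}(M)\le c$. ∎

The lower bound uses neither $\kappa$ nor $\sigma$. In particular, suppose that the feasible set of the uniformly stabilizing scheme in [1] contains a noncontractible $M$ as above. Then no choice of costs, horizon, or minimizers makes that scheme continuous.

### C. Performance and sensitivity

We now quantify continuity. Let $L(k)\ge1$ be nondecreasing. A filter has *sensitivity $O(L)$* if, for some $C$, any two closed-loop trajectories satisfy

$$\|x(k)-x'(k)\|\le C\,L(k)\Big(\|x(0)-x'(0)\|+\sup_i\|u_{\rm des}(i)-u'_{\rm des}(i)\|\Big)\quad\text{for all }k.$$

**Theorem 3.** Let Assumptions 1–3 hold with $f,\kappa,\sigma,R$ Lipschitz. Let $M$ be noncontractible, and let $d\ge1$ be minimal with $\pi_d(M)\ne0$. A safe filter on $\mathcal X$ with a performance bound (2) and sensitivity $O(L)$ exists if and only if

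$$\sum_{k=0}^\infty L(k)^{-d}<\infty. \tag{9}$$

In that case, let $\psi$ be a Lipschitz safety filter, $K\in\mathbb I_{\geq0}$, and $\omega>0$. The filter can be chosen to pass, during the first $K$ steps, every input accepted by $\psi$ with $\|u_{\rm des}-\kappa(x)\|\le\omega\|x\|$.

Thus growth like $k^{1/d}$ is impossible, whereas growth like $(k\log^2k)^{1/d}$ is attainable. For the construction, we confine the states that are away from the origin to a thin set of codimension $d$. We then keep this set moving, so that it covers each state only briefly.

**Proposition 2.** Under (9), there are a bounded Lipschitz curve $v:[0,\infty)\to\mathbb R^d$ and a nonincreasing Lipschitz function $s:[0,\infty)\to(0,1]$ such that:

1. $s(k)\ge1/L(k)$ for all $k$, and $\|\dot v\|_\infty+|\dot s|\le3s$ almost everywhere.
2. For each $y\in\mathbb R^d$, the set $\{t:\|v(t)-y\|_\infty<s(t)/4\}$ lies in an interval of length $2$.

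*Proof.* Let $n_j$ be the number of $k$ with $2^j\le L(k)<2^{j+1}$. Above the base $[0,1]^{d-1}$, stack, for $j=0,1,\dots$, exactly $1+\lfloor n_j2^{-j(d-1)}\rfloor$ layers of cubes of side $2^{-j}$. This gives at least $n_j$ cubes of that side. The total height is at most $\sum_j(2^{-j}+n_j2^{-jd})$, which is finite by (9).

Traverse each layer row by row in alternating directions, from a corner cube to a corner cube. Enter the next layer at the corner reached. This orders the cubes as $Q_0,Q_1,\dots$, with sides satisfying $s_{k+1}\in\{s_k,s_k/2\}$. If $2^j\le L(k)<2^{j+1}$, then $k<n_0+\dots+n_j$, so $s_k\ge2^{-j}\ge1/L(k)$.

Let $s$ interpolate the $s_k$ linearly. During $[k,k+1]$, move $v$ at constant speed from the center of $Q_k$ to that of $Q_{k+1}$, first parallel and then perpendicular to their common face. This path has length at most $s_k$ in the maximum norm, which gives the first claim. The open ball of radius $s_k/4$ about $v(t)$, in the same norm, stays in $\mathrm{int}(Q_k\cup Q_{k+1})$. These interiors are disjoint for indices that differ by at least two, which gives the second claim. ∎

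*Proof of Theorem 3. Necessity:* Choose a map $g:S^d\to M$ that is not null-homotopic. By smoothing and applying $R$, we may take it Lipschitz. Fix the desired inputs and start the system at $g(y)$, $y\in S^d$.

For each $k$, some $y$ gives $\|x(k)\|\ge2\varepsilon_0$, since otherwise (8) with $\theta\equiv k$ would contract $g$. By the sensitivity bound, $\|x(k)\|\ge\varepsilon_0$ on a spherical cap of measure at least $c'L(k)^{-d}$, with $c'>0$ independent of $k$. Integrating (2) over $S^d$ shows that $\alpha_\ell(\varepsilon_0)c'\sum_kL(k)^{-d}$ is finite.

*Sufficiency, collapsing a skeleton:* We use a deformation onto a grid skeleton, an idea due to Federer and Fleming [21]. Let $\mathcal C$ be the union of the closed cubes of the grid $h\mathbb Z^n$ within maximum-norm distance $h$ of $M$. Take $h$ so small that $\mathcal C\subset\mathcal N$.

Since $M$ is $(d-1)$-connected, the restriction of $R$ to the $(d-1)$-skeleton $\mathcal C^{d-1}$ is null-homotopic relative to $0$. Homotopy extension [22, Prop. 0.16] gives $G:\mathcal C\times[0,1]\to M$ with

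$$G(\cdot,0)=R,\qquad G(0,\cdot)=0,\qquad G(y,1)=0\ \text{ for }y\in\mathcal C^{d-1}.$$

In particular $d\le n$, since $M$ is not contractible. We may take $G$ Lipschitz. Indeed, $G(y,t)-(1-t)R(y)$ vanishes on the closed set where these conditions are imposed. Approximate it uniformly by a Lipschitz map vanishing there, add $(1-t)R(y)$, and apply $R$.

For $0<r\le h/2$, define on each grid interval with midpoint $\bar y$

$$S_r(y)=\bar y+\tfrac h2\,\mathrm{sat}\big((y-\bar y)/r,1\big),$$

and apply $S_r$ coordinatewise. This map preserves each cube and fixes the vertices, and $S_{h/2}$ is the identity. Its derivatives in $y$ and $r$ are $O(1/r)$. If fewer than $d$ coordinates of $y\in\mathcal C$ are at distance less than $r$ from a midpoint, then $S_r(y)\in\mathcal C^{d-1}$.

*The plan:* Take $v$ and $s$ from Proposition 2. Let $A\in\mathbb R^{n\times d}$ have invertible submatrices $A_J$ for all sets $J$ of $d$ rows, as a Vandermonde matrix does. Scale $A$ so that $w(t)=A(v(t)-v(0))$ satisfies $\|w(t)\|_\infty\le h/8$. Put $r(t)=\lambda s(t)$, where $0<\lambda\le h/8$ and $\lambda\|A_J^{-1}\|_\infty\le1/4$ for all $J$. Define

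$$\Gamma(q,t)=G\big(S_{r(t)}(q+w(t)),1\big).$$

This map is $O(1/r(t))$-Lipschitz in $q$. Its speed is bounded, because $\dot w$ and $\dot r$ are $O(r)$. It vanishes for $\|q\|_\infty\le h/4$.

Fix $q$. Over all times, the coordinate $q_i+w_i(t)$ comes within $h/8$ of at most one midpoint $\bar y_i$. If $\Gamma(q,t)\ne0$, then $\|q_J+w_J(t)-\bar y_J\|_\infty<r(t)$ for some $J$, and so

$$\big\|v(t)-v(0)-A_J^{-1}(\bar y_J-q_J)\big\|_\infty<s(t)/4.$$

By Proposition 2, $\Gamma(q,\cdot)$ vanishes outside $\binom nd$ intervals of length $2$.

Precede $\Gamma$ by the Lipschitz homotopy $G(S_{(1-t)h/2+tr(0)}(q),t)$, $t\in[0,1]$. It joins $q$ to $\Gamma(q,0)$ and fixes $0$. Slow time by a constant factor so that (P1) holds. The result is a homing plan $\gamma$, and $\gamma(\cdot,j)$ is $O(L(j))$-Lipschitz because $r$ is nonincreasing.

*The filter:* For $k<K$, apply (4) with saturation radius $\omega\|x(k)\|$. Then apply $\kappa$ for $N$ steps to reach $q\in M$, followed by $\sigma(\gamma(q,j),\gamma(q,j+1))$ for $j=0,1,\dots$.

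The first $K+N$ steps are Lipschitz in the data, and their states and inputs are $O(\|x(0)\|)$. Maneuver $j$ takes place at times $k\ge j+1$, which gives sensitivity $O(L)$. By (P3), only boundedly many steps have nonzero cost. By (P2), these costs tend to zero uniformly as $x(0)\to0$. This gives (2). ∎

The filter in Theorem 3 takes over after a fixed time, as in a learning rollout. We do not claim that it also has the minimal relapse order.

## V. EXTENSION TO MEMORYLESS FEEDBACK

Algorithm 1 stores $b$, $\tau$, and $q$. For fully actuated kinematics $\dot x=u$, time dependence alone suffices for asymptotic stability in the classical non-uniform sense.

**Theorem 4.** Let $\Omega$ be a connected Riemannian manifold without boundary, let $x^*\in\Omega$, and let $\mathcal X\subseteq\Omega$ be compact with $x^*\in\mathcal X$. There are an open set $\mathcal D\supseteq\mathcal X$ and a smooth time-varying feedback of norm at most one with the following properties. The set $\mathcal D$ is invariant, and for every initial time, $x^*$ is Lyapunov stable and attracts all of $\mathcal D$. In particular, if $\Omega$ is compact, then $x^*$ can be made globally asymptotically stable.

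*Proof.* For each $q\in\mathcal X$, thickening an embedded arc from $x^*$ to $q$ gives a chart onto Euclidean space that is centered at $x^*$ and whose open unit ball contains $q$. Finitely many such balls $\mathcal D_0,\dots,\mathcal D_p$ cover $\mathcal X$. Let $\mathcal D$ be their union.

In chart $i$, take the vector field $-\chi(\|y\|^2)y$, where $\chi$ is smooth, positive on $[0,1)$, and zero on $[1,\infty)$. Extend it by zero. Its flow $\varphi^i_t$ fixes every point outside $\mathcal D_i$ and sends every point of $\mathcal D_i$ to $x^*$ as $t\to\infty$. The family $\{\varphi^i_t\}_{t\ge0}$ fixes $x^*$ and is equicontinuous there. Set

$$\Phi_t=\varphi^0_t\circ\varphi^1_t\circ\dots\circ\varphi^p_t.$$

These diffeomorphisms preserve $\mathcal D$, fix $x^*$, and are equicontinuous at $x^*$.

For $q\in\mathcal D$, let $i$ be the largest index with $q\in\mathcal D_i$. The flows with larger index fix $q$, and $\varphi^i_t(q)\to x^*$. Equicontinuity of the remaining flows gives $\Phi_t(q)\to x^*$.

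The feedback $Y(\cdot,t)=(\partial_t\Phi_t)\circ\Phi_t^{-1}$ has solution maps $\Phi_t\circ\Phi_{t_0}^{-1}$, which gives stability and attraction for every $t_0$. It is supported in the compact closure of $\mathcal D$. To bound it, choose a smooth $g(s)\ge\max\{1,\sup_x\|Y(x,s)\|\}$ and solve $\dot s=1/g(s)$ with $s(0)=0$. Then $s(t)\to\infty$, and $\dot s(t)Y(x,s(t))$ is the required feedback. ∎

This is consistent with [8], which concerns uniform stability. Theorem 4 asserts neither a performance bound nor a relapse order.

## VI. EXAMPLES

*Obstacle avoidance:* Consider a point mass with $p(k+1)=p+T_{\rm s}v$, $v(k+1)=v+T_{\rm s}u$, $\|u\|\le a$, and $\|v\|\le\bar v$. The position is confined to a compact connected smooth domain $P\ni0$. Take $M=P\times\{0\}$ and $\kappa=-\mathrm{sat}(v/T_{\rm s},a)$, and let $\mathcal X$ consist of the states whose braking trajectory is admissible.

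The maneuver $u_0=-u_1=(p'-p)/T_{\rm s}^2$, followed by zeros, moves the rest position from $p$ to $p'$. Assumptions 1 and 2 hold with $N=\max\{2,\lceil\bar v/(aT_{\rm s})\rceil\}$, $\eta=\min\{aT_{\rm s}^2,\bar vT_{\rm s}\}$, and $R$ the nearest-point projection onto $M$. Assumption 3 holds if $T_{\rm s}\bar v$ is small. All these maps are Lipschitz.

*Nonholonomic vehicles:* Consider a kinematic unicycle that can reverse and turn in place, with $\mathcal X=M=P\times S^1$, $\kappa=0$, and a small clearance around $P$. A lateral offset $y\neq0$ is produced by turning through $\sqrt{|y|}$, driving the signed distance $y/\sin\sqrt{|y|}$, and turning back. Two more steps correct the longitudinal offset and the heading. This maneuver extends continuously to $y=0$, so Theorems 1 and 2 apply for small steps. It is not Lipschitz.

Velocity-controlled joints and attitude kinematics with small steps satisfy all assumptions with $\kappa=0$ and one-step maneuvers. Here we embed the configuration space with the target at the origin. Standard values of the category [18] give the following table.

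| System | Minimal relapse order | Exponent $d$ in (9) |
|---|---|---|
| Point mass in a planar domain with obstacles | 1 | 1 |
| Point mass in a 3D ball with disjoint interior ball obstacles | 1 | 2 |
| Unicycle in a planar domain with obstacles | 2 | not covered |
| Attitude on $SO(3)$ | 3 | 1 |
| $p$ unlimited revolute joints | $p$ | 1 |

*Attitude control:* For continuous-time attitude kinematics, the number three has a direct meaning and is attained by an explicit law. Represent the attitude by a unit quaternion $z=(z_0,z_{\rm v})$ with $z_{\rm v}=(z_1,z_2,z_3)$, and let $u$ be the angular velocity:

$$\dot z_0=-\tfrac12z_{\rm v}^\top u,\qquad\dot z_{\rm v}=\tfrac12(z_0u+z_{\rm v}\times u).$$

Both $z=1$ and $z=-1$ represent the target. Fix $\delta\in(0,1)$, and call a passage between their open $\delta$-neighborhoods a *full turn*.

**Proposition 3.** With $s=1+t$, the law

$$u=-2\big(s^{-1}z_0+s^{-3/4}z_1+s^{-1/2}z_2+s^{-1/4}z_3\big)\,z_{\rm v} \tag{10}$$

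is a smooth bounded feedback on $SO(3)$. For every initial time $t_0\ge0$, the target is stable and attracts every attitude, and each solution makes at most three full turns. Conversely, if trajectories depend continuously on time and on the initial attitude in $SO(3)$, and all converge to the target, then one of them makes at least three full turns.

*Proof.* The law is even in $z$, so it is defined on $SO(3)$. Differentiation shows that the solution with $z(t_0)=q$ is $z=(y,q_{\rm v})/\|(y,q_{\rm v})\|$, where $y(t_0)=q_0$ and $\dot y=y/s+\sum_{i=1}^3q_is^{i/4-1}$. Hence

$$y=Cs-\sum_{i=1}^3\frac4{4-i}\,q_is^{i/4}$$

for a constant $C$. If $q_{\rm v}=0$, the attitude is constant. Otherwise, $y$ is a nonzero polynomial in $s^{1/4}$ of degree at most four without constant term. Thus $|y|\to\infty$, which gives convergence, and $y$ has at most three zeros. Each full turn requires one.

For stability, note that $C\to1/(1+t_0)$ as $q\to1$. For $q$ near $1$ and $t\ge t_0$, we therefore have $y\ge s(C-8\|q_{\rm v}\|)\ge1/2$, so $\|z_{\rm v}\|\le2\|q_{\rm v}\|$.

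For the converse, lift the trajectories to $z(t;q)$ with $z(0;q)=q\in S^3$. The lift is continuous and odd in $q$. Suppose that none makes three full turns. For $j=0,1,2$, let $S_j^\pm$ be the set of $q$ with exactly $j$ full turns and limit $\pm1$. Then $S_j^-=-S_j^+$.

The $j+1$ alternating visits of the trajectory from $q\in S_j^\pm$ persist for nearby $q'$. If $q'$ also makes exactly $j$ turns, the last visit determines its limit. Hence

$$g_j(q)=\mathrm{dist}(q,S_j^-)-\mathrm{dist}(q,S_j^+)$$

is continuous, odd, and nonzero on $S_j^+\cup S_j^-$. We set $g_j=0$ if these sets are empty. The odd map $(g_0,g_1,g_2):S^3\to\mathbb R^3$ then has no zero, contradicting the Borsuk–Ulam theorem. ∎

The different powers of $s$ in (10) break ties lexicographically, much as symbolic perturbation does in computational geometry [23].

## VII. CONCLUSION

For undisturbed systems with continuous braking laws and local maneuvers, a continuous filter can guarantee safety, bounded convergence, and a performance bound on the whole safe set. When obstacles cannot be crossed in one step, the unavoidable loss relative to uniform stability is exactly $\mathrm{cat}(M)$ relapses. For Lipschitz data, the first nontrivial homotopy group fixes the required growth of sensitivity. Since relapses can occur after arbitrarily long rests, applications that cannot tolerate them still need discontinuous switching. Robustness to disturbances has not been addressed here.
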